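\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{dfn}[lemma]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bag}{\operatorname{bag}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\taumix}{\tau_{\rm mix}}

\title{Block Geometry and the Mixing Time of\\ Non-local Markov Chains for Monotone Spin Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study heat-bath block dynamics on an $n$-vertex cube of $\Z^d$, $d\ge2$, for monotone (FKG) nearest-neighbor spin systems with finite, non-trivial interactions, such as the Ising model. Blanca, Caputo, Sinclair and Vigoda showed that under strong spatial mixing (SSM) a dynamics whose blocks are tilings mixes in $O(\log n)$ steps. We determine when the logarithm can be reduced. Under SSM, the mixing time for \emph{any} bounded number of blocks, of any shape, has order $1+\max_\ell \ell^{-1}\log(1+J_\ell)$, where $J_\ell$ counts the cubes of side $\ell$ that lie in no single block.

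We then optimize over the blocks, and find that the obstructions are topological. With at most $r\ge2$ tilings by tiles of side at most $L\le n^{1/d}/2$, the best mixing time has order $\log n$ if $r<d$, order $\log(n/L^d)$ if $r=d$, and order $1+(\log n)/L$ if $r>d$. We also find the order of the best mixing time for at most $r$ blocks of treewidth at most $w$, for all $r\ge2$ and all $w$. Finally, we show that the systematic scan needs $\Omega(\log n)$ sweeps for every ordering of the vertices. The upper bounds assume SSM; the lower bounds do not.
\end{abstract}

\section{Introduction}

A \emph{spin system} on a graph $G=(V,E)$ is a probability distribution $\mu$ on assignments of spins to the vertices, in which spins interact along the edges. In this paper $V=\{1,\dots,N\}^d$ is a cube of the lattice $\Z^d$, with $d,N\ge2$ and $n=N^d$ vertices. One of the standard ways to sample from $\mu$ is the \emph{heat-bath block dynamics}. Given a collection $\A=\{A_1,\dots,A_r\}$ of blocks that cover $V$, this Markov chain repeatedly chooses a uniformly random block and resamples it conditionally on all the other spins. We write $\taumix(\A)$ for its mixing time. When $r$ is small the chain is \emph{non-local}, since a step can change a constant fraction of the spins.

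Blanca, Caputo, Sinclair and Vigoda \cite{BCSV} analyzed such chains under the correlation decay property known as \emph{strong spatial mixing (SSM)}. They proved that the relaxation time is $O(r)$ regardless of the shape of the blocks, and that the mixing time is $O(\log n)$ when the blocks are the translates of a periodic array of cubes of a large constant side $L$. Caputo and Parisi \cite{CP} later obtained an $O(r\log n)$ mixing time bound for arbitrary blocks, under a closely related form of SSM.

These bounds do not say when the logarithm is really there. For the single-site Glauber dynamics it is the price of collecting $n$ coupons. A dynamics with a bounded number of blocks reaches every vertex in $O(1)$ steps, so for a product measure the logarithm disappears. For an interacting system one may hope to remove it by choosing larger or better shaped blocks. Our aim is to find out exactly how much can be gained in this way.

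All our results concern \emph{interacting monotone} systems. These have finite potentials, satisfy the FKG lattice condition, and have an edge potential that does not reduce to an external field (Definition~\ref{def:monotone}). The Ising model with any non-zero coupling and any field is an example, and in the ferromagnetic case it has SSM at all temperatures above the critical one \cite{DSS}. The boundary condition is arbitrary. Constants, including those in asymptotic notation, depend only on $d$, on the potentials and, where SSM is assumed, on the SSM constants.

Our first result reads the mixing time off the geometry of the blocks. An \emph{$\ell$-cube} is a translate of $\{1,\dots,\ell\}^d$ inside $V$. Call it \emph{split} if no block of $\A$ contains it, let $J_\ell$ be the number of split $\ell$-cubes, and put
\[
\Gamma(\A)=1+\max_{1\le \ell\le N}\frac{\log(1+J_\ell)}{\ell}.
\]

\begin{theorem}\label{thm:formula}
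In an interacting monotone system, every collection $\A$ of $r$ blocks covering $V$ satisfies $\taumix(\A)=\Omega(\Gamma(\A))$. If SSM holds, then also $\taumix(\A)=O(r\log(2r)\,\Gamma(\A))$, and hence $\taumix(\A)=\Theta(\Gamma(\A))$ for bounded $r$.
\end{theorem}

\noindent
The closest earlier lower bounds are those for the Glauber dynamics by Hayes and Sinclair \cite{HS} and by Ding and Peres \cite{DP}, for the Swendsen-Wang dynamics by Blanca et al.\ \cite{BCPSV}, and for the even/odd scan by Blanca and Zhang \cite{BZ}. The method of \cite{HS}, adapted to a non-local chain in \cite{BCPSV}, rests on a bound on the speed at which disagreements spread. Theorem~\ref{thm:formula} needs no such bound, and its blocks may stretch across all of $V$.

We next ask for the best blocks. Call $A\subseteq V$ an \emph{$L$-tiling} if each of its connected components, or \emph{tiles}, fits in an $L$-cube. The tiles may have any shape, and they can be resampled in parallel. The benefit of large tiles turns out to depend on how the number of tilings compares with the dimension.

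\begin{theorem}\label{thm:tilings}
Consider an interacting monotone system with SSM, and let $r\ge2$ and $1\le L\le N/2$. The minimum of $\taumix(\A)$ over all covers $\A$ of $V$ by at most $r$ $L$-tilings is
\[
\Theta(\log n)\ \text{ if } r<d,\qquad
\Theta\Big(\log\frac{n}{L^d}\Big)\ \text{ if } r=d,\qquad
\Theta\Big(1+\frac{\log n}{L}\Big)\ \text{ if } r>d.
\]
The lower bounds hold without SSM.
\end{theorem}

\noindent
In the plane, for instance, three tilings with tiles of side $\log n$ can mix in $O(1)$ steps, whereas two tilings need $\Omega(\log n)$ steps even with tiles of side $N^{0.99}$. The idea that $d+1$ layers of logarithmic tiles suffice is not new: Brand\~ao and Kastoryano \cite{BK} used it to prepare quantum thermal states. Theorem~\ref{thm:tilings} shows that heat-bath dynamics cannot manage with fewer. We also find that the chain of \cite{BCSV} is optimal for its tile size, and in particular that \cite[Theorem~1.1]{BCSV} is tight for these systems.

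\begin{cor}\label{cor:bcsv}
In an interacting monotone system with SSM, the tiled block dynamics of \cite{BCSV} with parameter $12d^3\le L\le N/2$ has mixing time $\Theta(1+(\log n)/L)$.
\end{cor}

Small tiles are not the only way to make a step affordable. A block that induces a subgraph of treewidth $w$ can be resampled by dynamic programming in time $n\,2^{O(w)}$, and samplers that update large trees or thin junction trees are used in practice \cite{HF,GLGG}. Our next theorem gives the trade-off between the number of blocks, their treewidth and the mixing time.

\begin{theorem}\label{thm:treewidth}
Consider an interacting monotone system with SSM. Let $r\ge2$ and $w\ge0$, and put $\rho=\min\{r,d\}$. The minimum of $\taumix(\A)$ over all covers $\A$ of $V$ by at most $r$ blocks of treewidth at most $w$ is
\[
\Theta\Big(1+\frac{\log n}{1+\kappa}\Big),\qquad\text{where}\qquad
\kappa=\Big(\frac{w}{n^{1-\rho/d}}\Big)^{1/(\rho-1)}.
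\]
The lower bound holds without SSM.
\end{theorem}

\noindent
With $r<d$ blocks, therefore, nothing beats the partition into even and odd vertices by more than a constant factor until the treewidth is much larger than $n^{1-r/d}$. In the polynomial time regime $w=\Theta(\log n)$, the best mixing time is $\Theta(\log n)$ for $r<d$ and $\Theta((\log n)^{(d-2)/(d-1)})$ for $r\ge d$.

Our last result is about the \emph{systematic scan}, a sweep of which updates the vertices one at a time in a prescribed order. For monotone systems with SSM, \cite[Theorem~1.5]{BCSV} bounds its mixing time by $O(\log n(\log\log n)^2)$ sweeps. Bounds of $O(\log n)$ for every ordering have since been proved by Blanca and Zhang \cite{BZ} and, without monotonicity, by Blanca and Rafid \cite{BR}. The matching lower bound in those papers is for the even/odd ordering in the ferromagnetic Ising model. This leaves room for a faster ordering, perhaps one that carries information across the whole cube in each sweep. We show that there is none.

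\begin{theorem}\label{thm:scan}
In an interacting monotone system the systematic scan needs $\Omega(\log n)$ sweeps to mix, for every ordering. This remains true if a different ordering is prescribed for each sweep. Under SSM the mixing time is $\Theta(\log n)$.
\end{theorem}

We do not treat hard constraints or non-monotone systems such as the Potts model with three or more spins, and we do not determine the dependence on $r$ in Theorem~\ref{thm:formula}.

After a short account of the methods, Section~\ref{sec:background} collects definitions and quoted results. Theorem~\ref{thm:formula} is proved in Section~\ref{sec:general}, Theorem~\ref{thm:tilings} and Corollary~\ref{cor:bcsv} in Section~\ref{sec:tilings}, Theorem~\ref{thm:treewidth} in Section~\ref{sec:treewidth}, and Theorem~\ref{thm:scan} in Section~\ref{sec:scan}.

\subsection{Overview of Techniques}

The lower bounds come from a game of evasion. We keep the law of the chain stochastically above a Gibbs measure that has small positive fields at a few vertices. An update that misses these vertices preserves the comparison. Before an update that would hit one of them, we move its field out of the way, and the FKG inequality shows that each lattice step weakens the field by only a constant factor. Inside a split $\ell$-cube there is always somewhere to hide, so a field of strength $e^{-O(\ell t)}$ survives there for $t$ steps. Fields of strength $\alpha$ at $m$ vertices are visible in total variation once $m\alpha^2$ is large. This accounts for the form of $\Gamma$.

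For the upper bound we use the censoring inequality of Peres and Winkler \cite{PW} and a contraction estimate on cubes in the style of Dyer et al.\ \cite{DSVW}. To match the lower bound, we let the size of the cube vary from vertex to vertex.

What remains is to count split cubes. For tilings we use the Lebesgue covering theorem. For blocks of small treewidth we map the cube to a product of $r$ trees, map that product back at random, and apply a fixed point theorem. The resulting estimate is in the tradition of Gromov's waist inequalities and their proofs by random fillings \cite{Gromov}. Close relatives are Karasev's theorem on monochromatic components of a colored cube \cite{Karasev}, and the theorem of Berger, Dvo\v{r}\'ak and Norin \cite{BDN} that three-dimensional grids with diagonals cannot be divided into two parts of bounded treewidth.

\section{Background}\label{sec:background}

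\subsection{Monotone spin systems}

Fix spins $S=\{1,\dots,q\}$, a symmetric edge potential $U:S\times S\to\R$ and a vertex potential $W:S\to\R$. For $\Lambda\subset\Z^d$, let $\partial\Lambda$ be the set of vertices outside $\Lambda$ with a neighbor in $\Lambda$. As in \cite{BCSV}, a boundary condition $\psi$ fixes the spins on an arbitrary subset of $\partial V$. The Gibbs measure on $S^V$ is
\[
\mu(\sigma)\propto\exp\Big(\sum_{\{x,y\}\in E}U(\sigma_x,\sigma_y)+\sum_{x\sim u}U(\sigma_x,\psi_u)+\sum_{x\in V}W(\sigma_x)\Big),
\]
where the middle sum is over adjacent pairs with $x\in V$ and $u$ fixed by $\psi$. The potentials are finite, so there is a constant $p_0>0$ such that each spin has probability at least $p_0$ at each vertex, under any conditioning on other vertices.

\begin{dfn}\label{def:monotone}
The system is \emph{monotone} if each vertex $x$ carries a linear order $\succeq_x$ on $S$ such that, for every edge $\{x,y\}$ and all $s'\succeq_x s$ and $t'\succeq_y t$,
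\begin{equation}\label{eq:super}
U(s',t')+U(s,t)\ge U(s',t)+U(s,t').
\end{equation}
It is \emph{interacting} if $U$ is not of the form $U(s,t)=u(s)+u(t)$.
\end{dfn}

Condition \eqref{eq:super} implies the stochastic monotonicity assumed in \cite{BCSV}. It holds for every two-spin system, after reversing the order at odd vertices if necessary.

Configurations are ordered coordinatewise, and ``increasing'' is meant in the weak sense. We write $\nu\succeq\nu'$ if $\nu(f)\ge\nu'(f)$ for all increasing $f$; equivalently, $\nu$ and $\nu'$ have an ordered coupling. By \eqref{eq:super}, $\mu$ is log-supermodular, and it stays so if we condition on some spins or multiply by positive single-site weights. All such measures satisfy the \emph{FKG inequality}: increasing functions have non-negative covariance \cite{FKG}.

\subsection{Block updates and mixing time}

For $B\subseteq V$, let $K_Bf=\mu(f\mid\sigma_{V\setminus B})$ be the heat-bath update of $B$. It is self-adjoint in $L_2(\mu)$. In a monotone system it maps increasing functions to increasing functions \cite{Holley}, and so it preserves the relation $\succeq$ between measures. The block dynamics has transition matrix $\frac1r\sum_iK_{A_i}$. Its mixing time is the first time at which its law is within total variation distance $1/4$ of $\mu$ from every initial state. Note that this time is at least $1$.

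\subsection{Strong spatial mixing}

We use the definition from \cite{BCSV}, which involves only cubes. SSM holds if there are $a,b>0$ with the following property. For every cube $\Lambda\subset\Z^d$, every $B\subseteq\Lambda$, and every two boundary conditions on $\partial\Lambda$ that differ only at one vertex $u$, the marginals on $B$ of the two Gibbs measures are within total variation distance $b\exp(-a\min_{z\in B}\|z-u\|_1)$.

\subsection{Censoring}

The following is the inequality of Peres and Winkler \cite{PW}. We include the short proof of the version we need.

\begin{fact}\label{fact:censor}
In a monotone system, let $\nu/\mu$ be increasing and let $B_t'\subseteq B_t$ for $t=1,\dots,T$. Then $\nu K_{B_1}\cdots K_{B_T}$ has an increasing density with respect to $\mu$, and
$\nu K_{B_1}\cdots K_{B_T}\preceq\nu K_{B'_1}\cdots K_{B'_T}$.
The same holds with the order reversed.
\end{fact}

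\begin{proof}
Let $\phi=\nu/\mu$. The density of $\nu K_B$ is $K_B\phi$, which is increasing. For increasing $f$, the conditional FKG inequality gives $\nu K_B(f)=\mu(K_B\phi\cdot K_Bf)\le\mu(\phi f)$, so $\nu K_B\preceq\nu$. If $B'\subseteq B$ then $K_B=K_{B'}K_B$, and applying the last inequality to $\nu K_{B'}$ gives $\nu K_B\preceq\nu K_{B'}$. Since updates preserve $\succeq$, the claim follows by induction on $T$.
\end{proof}

\subsection{Topological and probabilistic tools}

We quote three classical results.
\begin{itemize}
\item \emph{Lebesgue covering theorem} \cite{HW}. If finitely many closed sets cover $[0,1]^k$ and none of them meets two opposite facets, then some point belongs to $k+1$ of them.
\item \emph{Lefschetz fixed point theorem} (a special case) \cite{Hatcher}. Every continuous map from a compact contractible polyhedron to itself has a fixed point.
\item \emph{Lov\'asz local lemma} \cite{AS}. Consider finitely many events, each of probability at most $p$ and each determined by a subset of a family of independent variables. If every event shares variables with at most $D$ events, itself included, and $3pD\le1$, then with positive probability none occurs.
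\end{itemize}

\section{Split cubes and general block dynamics}\label{sec:general}

In this section we deduce Theorem~\ref{thm:formula} from two lemmas about arbitrary sequences of updates, and then prove the lemmas.

Fix disjoint sets $F_1,\dots,F_m\subseteq V$ and pairwise non-adjacent vertices $z_j\in F_j$. We say that a sequence of blocks $B_1,\dots,B_T$ can be \emph{evaded within distance $D$} if, for each $j$, there is a walk in $F_j$ of length at most $D$ that visits in order some vertices $x^j_1\notin B_1,\dots,x^j_T\notin B_T$ and ends at $x^j_{T+1}=z_j$. Consecutive vertices $x^j_t$ may coincide.

\begin{lemma}\label{lem:lower}
For an interacting monotone system there are constants $c_0,\theta\in(0,1)$ such that the following holds. Let $B_1,\dots,B_T$ be a possibly random sequence, chosen in advance, every realization of which can be evaded within distance $D$. Let $\nu$ be the law obtained by updating $B_1,\dots,B_T$ from the maximal configuration. Then
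\[
\tv{\nu-\mu}\ge1-\exp(-c_0m\theta^{2D}).
\]
\end{lemma}

\noindent
In particular, $\tv{\nu-\mu}\le1/4$ forces $c_0m\theta^{2D}\le1$, that is,
\begin{equation}\label{eq:lower}
\log m=O(D+1).
\end{equation}

For $z\in V$ and an integer $R\ge0$, fix a cube $\Lambda_R(z)\subseteq V$ of side $\min\{2R+1,N\}$ that contains every $y\in V$ with $\|y-z\|_\infty\le R$. Given a function $R:V\to\{1,2,\dots\}$, call a finite sequence of blocks an \emph{$R$-round} if for each $z$ one of these blocks contains $\Lambda_{R(z)-1}(z)$.

\begin{lemma}\label{lem:upper}
For a monotone system with SSM there is a constant $k_0$ such that, for every $R$, every $k\ge1$ and every initial state, the law $\nu$ after any $kk_0$ consecutive $R$-rounds satisfies
\[
\tv{\nu-\mu}\le 2q\sum_{z\in V}e^{-akR(z)/3}.
\]
\end{lemma}

\noindent
Suppose that this bound is at most $1/8$, and that the blocks chosen by a dynamics can be cut into consecutive $R$-rounds, each of expected length at most $t_0$. By Markov's inequality, $kk_0$ rounds are complete by time $8kk_0t_0$ with probability at least $7/8$. Further updates do not increase the distance to $\mu$, so
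\begin{equation}\label{eq:upper}
\taumix\le\lceil 8kk_0t_0\rceil.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Let $T=\taumix(\A)$ and $\Gamma=\Gamma(\A)$. Fix $\ell$ with $J_\ell\ge1$; then $\ell\ge2$, since the blocks cover $V$. We can choose $m\ge J_\ell/\ell^d$ split $\ell$-cubes $F_j$ whose lowest corners $z_j$ are congruent modulo $\ell$. These cubes are disjoint and the $z_j$ are non-adjacent. Each $F_j$ has a vertex outside any given block and has graph diameter at most $d\ell$. Hence every sequence of $T$ blocks can be evaded within distance $d\ell T$. By \eqref{eq:lower},
\[
\log(1+J_\ell)\le\log 2+d\log\ell+\log m=O(\ell T).
\]
As $\ell$ was arbitrary and $T\ge1$, we get $\Gamma=O(T)$.

Now assume SSM. If $V$ is itself a block then $T\le2r$. Otherwise, let $R(z)$ be the least $R\ge1$ for which $\Lambda_R(z)$ is split. Any sequence that includes all the blocks is an $R$-round, so we may take $t_0=r(1+\log r)$. A vertex with $R(z)=j$ lies in a split cube of side $\ell=\min\{2j+1,N\}\le3j$. The number of such vertices is thus at most $\ell^dJ_\ell\le e^{d\ell+\Gamma\ell}\le e^{3(d+1)\Gamma j}$. Therefore
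\[
2q\sum_{z}e^{-akR(z)/3}\le2q\sum_{j\ge1}e^{-j(ak/3-3(d+1)\Gamma)}\le\frac18
\]
for some $k=O(\Gamma)$, and \eqref{eq:upper} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}

Call two spins $s,s'$ \emph{equivalent} if $U(s,\cdot)-U(s',\cdot)$ is constant. If all spins were equivalent, then by symmetry $U$ would have the form $u(s)+u(t)$. So there are at least two classes. For $x\in V$, define $g_x:S\to\{0,\dots,q-1\}$ by listing the spins in increasing $\succeq_x$-order, starting from the value $0$, and adding $1$ each time two consecutive spins are inequivalent. Then $g_x$ is increasing and not constant. We also write $g_x$ for the function $\sigma\mapsto g_x(\sigma_x)$.

For a \emph{field} $\varepsilon\in[0,1]^V$, let
\[
\mu_\varepsilon(\sigma)\propto\mu(\sigma)\prod_{x\in V}\big(1+\varepsilon_xg_x(\sigma)\big).
\]
If $\varepsilon$ vanishes on $B$, then $\mu_\varepsilon/\mu$ does not depend on the spins in $B$, so $\mu_\varepsilon K_B=\mu_\varepsilon$. The next fact lets us weaken a field or move it to a neighbor. We write $\mathbf 1_x$ for the indicator vector of $x$.

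\begin{fact}\label{fact:move}
There is a constant $\theta\in(0,1)$ such that, for every field $\varepsilon$ with $\varepsilon_x=0$ and all $0\le\alpha'\le\alpha\le1$:
\begin{enumerate}
\item[(i)] $\mu_{\varepsilon+\alpha\mathbf 1_x}\succeq\mu_{\varepsilon+\alpha'\mathbf 1_x}$;
\item[(ii)] if $y\in V$ is a neighbor of $x$ and $\varepsilon_y=0$, then $\mu_{\varepsilon+\alpha\mathbf 1_x}\succeq\mu_{\varepsilon+\theta\alpha\mathbf 1_y}$.
\end{enumerate}
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Fix a realization of $B_1,\dots,B_T$ and the corresponding walks, and let $\nu_t$ be the law after $t$ updates. Let $D^j_t$ be the length of the $j$th walk from $x^j_1$ to $x^j_t$, and put
\[
\varepsilon^{(t)}=\sum_{j=1}^m\theta^{D^j_t}\mathbf 1_{x^j_t},\qquad 1\le t\le T+1.
\]
We claim that $\nu_{t-1}\succeq\mu_{\varepsilon^{(t)}}$. For $t=1$ this holds because $\nu_0$ is concentrated on the maximal configuration. If it holds for some $t\le T$, then
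\[
\nu_t=\nu_{t-1}K_{B_t}\succeq\mu_{\varepsilon^{(t)}}K_{B_t}=\mu_{\varepsilon^{(t)}}\succeq\mu_{\varepsilon^{(t+1)}}.
\]
The equality uses $x^j_t\notin B_t$. The last relation comes from applying Fact~\ref{fact:move}(ii) to one step of one walk at a time, which is allowed because the $F_j$ are disjoint. This proves the claim.

By Fact~\ref{fact:move}(i), we conclude that $\nu_T\succeq\tilde\mu$, where $\tilde\mu$ has field $\alpha=\theta^D$ at each $z_j$ and no field elsewhere. The measure $\tilde\mu$ does not depend on the realization, so averaging gives $\nu\succeq\tilde\mu$. The event $H=\{\sigma:\tilde\mu(\sigma)>\mu(\sigma)\}$ is increasing. Hence
\begin{equation}\label{eq:affinity}
\tv{\nu-\mu}\ge\tilde\mu(H)-\mu(H)=\tv{\tilde\mu-\mu}\ge1-\sum_\sigma\sqrt{\mu(\sigma)\tilde\mu(\sigma)}.
\end{equation}

Condition on the configuration $\eta$ outside $\{z_1,\dots,z_m\}$. The spins at the $z_j$ are then independent under both measures, with laws $p_j$ and $\tilde p_j\propto p_j\cdot(1+\alpha g_{z_j})$ respectively. If $s$ is the lowest spin at $z_j$, then
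\[
p_j(s)-\tilde p_j(s)=p_j(s)\,\frac{\alpha p_j(g_{z_j})}{1+\alpha p_j(g_{z_j})}\ge\frac{p_0^2\alpha}{q}.
\]
With $c_0=p_0^4/(8q^2)$, it follows that
\[
\sum_{t\in S}\sqrt{p_j(t)\tilde p_j(t)}=1-\frac12\sum_{t\in S}\Big(\sqrt{p_j(t)}-\sqrt{\tilde p_j(t)}\Big)^2\le1-c_0\alpha^2.
\]
The sum in \eqref{eq:affinity} is therefore at most $(1-c_0\alpha^2)^m\sum_\eta\sqrt{\mu(\eta)\tilde\mu(\eta)}\le e^{-c_0m\alpha^2}$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:move}]
Let $\pi=\mu_\varepsilon$ and let $f$ be increasing. Then
\begin{equation}\label{eq:tilt}
\mu_{\varepsilon+\alpha\mathbf 1_x}(f)-\pi(f)=\frac{\alpha}{1+\alpha\pi(g_x)}\Cov_\pi(f,g_x).
\end{equation}
The covariance is non-negative and its coefficient increases with $\alpha$. This gives (i).

For (ii), let $\phi=\pi(g_x\mid\sigma_{V\setminus\{x\}})$. Since $\varepsilon_x=0$, this is $K_{\{x\}}g_x$, a function of the spins adjacent to $x$. Raise one of those spins from $s$ to its successor $s'$. The conditional law $p$ at $x$ is then reweighted by $\chi(t)=e^{U(s',t)-U(s,t)}$, which is $\succeq_x$-increasing by \eqref{eq:super}. So $\phi$ changes by
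\[
\frac{\Cov_p(\chi,g_x)}{p(\chi)}=\frac1{2p(\chi)}\sum_{t,t'}p(t)p(t')\big(\chi(t)-\chi(t')\big)\big(g_x(t)-g_x(t')\big).
\]
Every term is non-negative. If $s$ and $s'$ are inequivalent, then $\chi$ is not constant, and the term of the highest and lowest spins is positive. There are only finitely many possibilities for the orders and the neighboring spins. Hence in the inequivalent case the change is at least a constant $\theta_0\in(0,1]$. In other words, $\phi-\theta_0g_y$ is increasing.

We now apply the FKG inequality twice, first to the conditional law at $x$ and then to $\pi$:
\[
\Cov_\pi(f,g_x)=\pi\big[\Cov_\pi(f,g_x\mid\sigma_{V\setminus\{x\}})\big]+\Cov_\pi(f,\phi)\ge\Cov_\pi(f,\phi)\ge\theta_0\Cov_\pi(f,g_y).
\]
Put $\theta=\theta_0/q$. Since $1+\alpha\pi(g_x)\le q$, the right side of \eqref{eq:tilt} is at least $\theta\alpha\Cov_\pi(f,g_y)$. By \eqref{eq:tilt} applied at $y$, this is at least $\mu_{\varepsilon+\theta\alpha\mathbf 1_y}(f)-\pi(f)$.
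\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}

\begin{proof}
Let $h_z(\sigma)\in\{0,\dots,q-1\}$ be the rank of $\sigma_z$ in the order $\succeq_z$. At any given time, let $\nu^+$ and $\nu^-$ be the laws started from the maximal and minimal configurations, and put $\Delta(z)=\nu^+(h_z)-\nu^-(h_z)$. In an ordered coupling of $\nu^+$ and $\nu^-$, the spins at $z$ differ with probability at most $\Delta(z)$. The law $\nu$ from any other initial state lies between $\nu^-$ and $\nu^+$, and so does $\mu$. Coupling each of them with $\nu^+$ gives
\begin{equation}\label{eq:tvdelta}
\tv{\nu-\mu}\le2\sum_z\Delta(z).
\end{equation}

Choose a constant integer $R_0\ge1$ so large that the symmetric matrix
\[
\Pi(z,y)=2qb\,e^{-aR_0/3}e^{-a\|y-z\|_\infty/6},\qquad y,z\in\Z^d,
\]
has row sums at most $1$. Then choose $k_0$ with $(1-p_0^{(2R_0)^d})^{k_0}\le\frac12be^{-aR_0}$. Call $k_0$ consecutive rounds a \emph{phase}, and let $\Delta$ and $\Delta'$ refer to the start and the end of a phase. Fix $z$, and write $\bar R=\max\{R(z),R_0\}$ and $\Lambda=\Lambda_{\bar R-1}(z)$. We claim that
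\begin{equation}\label{eq:phase}
\Delta'(z)\le2qb\,e^{-a\bar R}\sum_{y\in V:\,\|y-z\|_\infty\le2\bar R}\Delta(y).
\end{equation}

To prove this, we shrink the blocks of the phase to subsets of $\Lambda$, in a way specified below. Let $P$ be the product of the shrunken updates and let $f=Ph_z$. By Fact~\ref{fact:censor}, $\Delta'(z)\le\nu^+(f)-\nu^-(f)$, where $\nu^\pm$ are the laws at the start of the phase. The function $f$ depends only on spins in $\Lambda\cup\partial\Lambda$, all of which are within $\ell_\infty$-distance $2\bar R$ of $z$. By the ordered coupling, \eqref{eq:phase} follows if changing one spin changes $f$ by at most $2qbe^{-a\bar R}$. Every vertex of $V\setminus\Lambda$ is at distance at least $\bar R$ from $z$, so by SSM changing one spin changes $K_\Lambda h_z$ by at most $qbe^{-a\bar R}$. It thus suffices to arrange that
\begin{equation}\label{eq:approx}
\|f-K_\Lambda h_z\|_\infty\le\tfrac12qb\,e^{-a\bar R}.
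\end{equation}

If $R(z)\ge R_0$, some block of the phase contains $\Lambda$. Shrink it to $\Lambda$ and all the others to the empty set. Then $f=K_\Lambda h_z$.

If $R(z)<R_0$, use the fact that the blocks of each round cover $V$, and shrink them to a partition of $\Lambda$. Fix the spins outside $\Lambda$. A shrunken round preserves the conditional Gibbs measure on $\Lambda$, and from any state it reaches any given configuration on $\Lambda$ with probability at least $p_0^{|\Lambda|}$. So it contracts the total variation distance to that measure by a factor $1-p_0^{|\Lambda|}$. As $|\Lambda|\le(2R_0)^d$, the choice of $k_0$ gives \eqref{eq:approx}. This proves \eqref{eq:phase}.

Splitting $e^{-a\bar R}$ into three equal factors in \eqref{eq:phase}, we obtain
\[
\Delta'(z)\le e^{-aR(z)/3}\sum_{y\in V}\Pi(z,y)\Delta(y).
\]
Initially $\Delta\le q$. Hence, after $k$ phases,
\begin{align*}
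\sum_z\Delta(z)&\le q\sum_{z_1,\dots,z_{k+1}\in V}\ \prod_{i=1}^ke^{-aR(z_i)/3}\,\Pi(z_i,z_{i+1})\\
&\le\frac qk\sum_{j=1}^k\ \sum_{z_1,\dots,z_{k+1}\in V}e^{-akR(z_j)/3}\prod_{i=1}^k\Pi(z_i,z_{i+1})
\ \le\ q\sum_{z}e^{-akR(z)/3}.
\end{align*}
The second step is the inequality between the geometric and arithmetic means. In the third we sum out all variables except $z_j$, using that the row and column sums of $\Pi$ are at most $1$. The lemma follows from \eqref{eq:tvdelta}.
\end{proof}

\section{Dimension and tiled block dynamics}\label{sec:tilings}

By Theorem~\ref{thm:formula}, to prove Theorems~\ref{thm:tilings} and~\ref{thm:treewidth} it is enough to bound $\Gamma$ from below for every admissible cover, and to match that bound by a cover with at most $d+1$ blocks.

We use three covers. The \emph{even/odd cover} divides the vertices by the parity of their coordinate sum. Its two blocks are $1$-tilings of treewidth $0$ and, like every cover, it has $\Gamma=O(\log n)$. The other two are given by the next two lemmas. The third lemma is the topological obstruction.

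\begin{lemma}\label{lem:staggered}
For integers $1\le k\le d$ and $\ell\ge1$, there is a cover by $k+1$ blocks with $\Gamma=O(1+(\log n)/\ell)$, in which every component of every block is a box whose first $k$ sides have fewer than $(k+1)\ell$ vertices.
\end{lemma}

\begin{lemma}\label{lem:stars}
For $2\le L\le N/2$ there is a cover by $d$ $L$-tilings with $\Gamma=O(\log(N/L))$.
\end{lemma}

\begin{lemma}\label{lem:lebesgue}
Let $1\le k\le d$, and let $F\subseteq V$ be a $k$-dimensional axis-parallel cube with $L+1$ vertices per side. Given at most $k$ $L$-tilings, there is a $k$-dimensional unit cube of $F$ whose vertex set is contained in none of them.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tilings}]
Suppose $r<d$. Apply Lemma~\ref{lem:lebesgue} with $k=d-1$ in each of the $N$ layers of $V$ orthogonal to the last axis. Each unit cube found is a facet of a split $2$-cube, and a $2$-cube meets two layers. So $J_2\ge N/2$ and $\Gamma=\Omega(\log n)$. The even/odd cover matches this.

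Suppose $r=d$. Applying Lemma~\ref{lem:lebesgue} with $k=d$ in disjoint $(L+1)$-cubes gives $J_2\ge\lfloor N/(L+1)\rfloor^d\ge(N/(4L))^d$. So $\Gamma=\Omega(\log(N/L))$. This is matched by Lemma~\ref{lem:stars} if $L\ge2$, and by the even/odd cover if $L=1$.

Suppose $r>d$. Every $(L+1)$-cube is split, so $J_{L+1}=(N-L)^d\ge n/2^d$ and $\Gamma=\Omega(1+(\log n)/L)$. This is matched by Lemma~\ref{lem:staggered} with $k=d$ and $\ell=\lfloor L/(d+1)\rfloor$ if $L>d$, and by the even/odd cover otherwise.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bcsv}]
A step of the chain in \cite{BCSV} chooses a uniform offset $\xi\in(\Z/(L+3)\Z)^d$ and updates the $L$-tiling
\[
\{x\in V:\ x_j-\xi_j\not\equiv0,1,2\pmod{L+3}\ \text{ for all }j\}.
\]
The lower bound is thus contained in Theorem~\ref{thm:tilings}.

For the upper bound, let $\ell=\lfloor L/(8d^3)\rfloor\ge1$ and consider $d+1$ consecutive steps. Except with probability at most $d\binom{d+1}2(2\ell+3)/(L+3)\le1/2$, their offsets are pairwise at cyclic distance at least $\ell+2$ in every coordinate. In that case an interval of $\ell$ integers in direction $j$ meets the excluded residues of at most one of the $d+1$ tilings. Every cube of side at most $\ell$ then lies in one of them, so they form an $R$-round for the constant function $R=\lceil\ell/2\rceil$. Hence \eqref{eq:upper} applies with $t_0=2(d+1)$ and $k=O(1+(\log n)/L)$.
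\end{proof}

We close the section by proving the three lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:staggered}]
For $i=0,\dots,k$, let
\[
A_i=\{x\in V:\ x_j\not\equiv i\ell\pmod{(k+1)\ell}\ \text{ for }j=1,\dots,k\}.
\]
The components have the stated form. An interval of at most $\ell$ integers contains at most one multiple of $\ell$. So, for a cube of side at most $\ell$, each of the first $k$ coordinates rules out at most one of the $k+1$ blocks. No such cube is split, and $\Gamma\le1+\log(1+n)/\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stars}]
Let $L'=2\lfloor L/2\rfloor$, and let $u_j(x)\in\{0,\dots,L'/2\}$ be the distance from $x_j$ to $L'\Z$. Write $u_{(1)}\ge\dots\ge u_{(d)}$ for these numbers in sorted order, and put $u_{(d+1)}=0$. Define
\[
A_k=\{x\in V:\ u_{(k)}(x)>u_{(k+1)}(x)\},\qquad k=1,\dots,d.
\]

For $x\in A_k$, let $I(x)$ be the set of indices of the $k$ largest $u_j(x)$. A lattice step changes each difference $u_i-u_j$ by at most $1$, so it cannot turn a positive difference into a negative one. Thus $I$ is constant on each component of $A_k$. On such a component, $u_i>0$ for $i\in I$ and $u_j<L'/2$ for $j\notin I$. Every coordinate therefore avoids a residue class modulo $L'$, and $A_k$ is an $L$-tiling.

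The only uncovered vertices are those of $L'\Z^d$. Since $d\ge2$, they have no neighbors in $A_d$, and we add them to $A_d$ as tiles of size one.

Let $x$ be the lowest corner of an $\ell$-cube. If $u_{(1)}(x)\ge2d\ell$, then $u_{(k)}(x)-u_{(k+1)}(x)\ge2\ell$ for some $k$. Each $u_{(i)}$ is $1$-Lipschitz for the $\ell_\infty$-distance, so the whole cube lies in $A_k$. Consequently
\[
J_\ell\le|\{x\in V:u_{(1)}(x)<2d\ell\}|\le\big(4d\ell\,(N/L'+2)\big)^d,
\]
which gives $\Gamma=O(\log(N/L))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lebesgue}]
Suppose not. Then the vertex set of each unit cube of $F$, being connected, lies in a single tile. For each tile $C$ of each tiling, let $X_C$ be the union of the closed solid unit cubes of $F$ with all their vertices in $C$. These sets cover a copy of $[0,L]^k$. None meets two opposite facets, because a tile has $\ell_\infty$-diameter at most $L-1$. Two closed unit cubes that intersect share a vertex, so distinct tiles of one tiling give disjoint sets. No point is then covered more than $k$ times, contrary to the Lebesgue covering theorem.
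\end{proof}

\section{Treewidth and block dynamics}\label{sec:treewidth}

A \emph{tree decomposition} of a graph is a tree $\T$ with a vertex set $\bag(t)$ at each node $t$, such that each edge of the graph lies in some bag, and the nodes whose bags contain any given vertex form a non-empty subtree. The graph has treewidth at most $w$ if there is such a decomposition with all bags of size at most $w+1$. By duplicating nodes, we may assume that $\T$ has at least one edge and maximum degree at most $3$. The treewidth of a block is that of the subgraph of $G$ it induces.

Theorem~\ref{thm:treewidth} follows from the next estimate, which finds split cubes at a prescribed scale.

\begin{lemma}\label{lem:waist}
Let $\A$ consist of $r$ blocks of treewidth at most $w$. Let $1\le\ell\le N/2$, and put $M=\lfloor N/\ell\rfloor-1$ and $\omega=(w+1)/\ell^{d-1}$.
\begin{enumerate}
\item[(i)] If $\omega<1/(2d)$, then $J_{2\ell}\ge M^d$.
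\item[(ii)] If $r<d$, then $J_{2\ell}+\omega\ge c_dM^{d-r}$, where $c_d>0$ depends only on $d$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:treewidth}]
Note that $w=\kappa^{\rho-1}N^{d-\rho}$. For the upper bound, use the even/odd cover if $\kappa<\rho$. Otherwise use Lemma~\ref{lem:staggered} with $k=\rho-1$ and $\ell=\lfloor\kappa/\rho\rfloor$. Each component is then a box whose cross-section orthogonal to the last axis has at most $(\rho\ell)^{\rho-1}N^{d-\rho}\le w$ vertices. List its vertices one cross-section after another, each in the same order. Neighbors are at most $w$ places apart in the list, so the treewidth is at most $w$.

For the lower bound, repeating a block does not change $\Gamma$, so we may assume there are exactly $r$ blocks. Let $\ell=\lceil C(1+\kappa)\rceil$, where $C>2d$ is a large constant. If $\ell>\sqrt N/2$, the claimed bound is $\Omega(1)$ and there is nothing to prove. Otherwise, since $\rho\ge2$ and $N/\ell\le3M$,
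\[
\omega\le\frac{(1+\kappa)^{\rho-1}N^{d-\rho}}{\ell^{d-1}}\le\frac1C\Big(\frac N\ell\Big)^{d-\rho}\le\frac{(3M)^{d-\rho}}C.
\]
If $r\ge d$, part (i) of Lemma~\ref{lem:waist} applies. If $r<d$ and $C$ is large enough, part (ii) gives $J_{2\ell}\ge c_dM^{d-r}/2$. In both cases $J_{2\ell}=\Omega(M)=\Omega(\sqrt N)$. Hence $\Gamma=\Omega(1+(\log n)/\ell)$, as required.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:waist}}

To each $x\in\{0,\dots,M\}^d$ associate the \emph{cell} $Q_x=\ell x+\{1,\dots,\ell\}^d\subseteq V$. Divide the solid cube $X=[0,M]^d$ into $M^d$ closed unit cubes. For such a unit cube $P$, the cells of its $2^d$ corners form a $2\ell$-cube, which we call $Q(P)$.

For each $i$, fix a tree decomposition $\T_i$ of $A_i$ as above. Give each $v\in A_i$ a \emph{home}, that is, a node whose bag contains $v$. If $Q_x\subseteq A_i$, choose a node $t_i(x)$ such that each component of $\T_i-t_i(x)$ is home to at most half of the vertices of $Q_x$. (Every tree with non-negative node weights has such a centroid.) For the remaining $x$, choose $t_i(x)$ arbitrarily. If $P$ is a unit cube or a face of one, let $\T_i(P)$ be the smallest subtree that contains $t_i(x)$ for all corners $x$ of $P$.

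\begin{fact}\label{fact:bag}
If $Q(P)\subseteq A_i$ and $t$ is a node of $\T_i(P)$, then $|\bag(t)\cap Q(P)|\ge\ell^{d-1}/(2d)$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:waist}]
If $\omega<1/(2d)$, no bag is as large as Fact~\ref{fact:bag} requires. So every $Q(P)$ is split, which proves (i).

For (ii), regard the trees as topological spaces. There is a continuous map $f_i:X\to\T_i$ with $f_i(P)\subseteq\T_i(P)$ for all unit cubes and faces $P$. Indeed, set $f_i(x)=t_i(x)$ at integer points and proceed by induction on the dimension of $P$. The boundary of $P$ is already mapped into $\T_i(P)$, which is contractible, so the map extends over $P$. Let
\[
f=(f_1,\dots,f_r):X\to Y,\qquad Y=\T_1\times\dots\times\T_r.
\]
The space $Y$ is a compact contractible polyhedron. It is the union of the $r$-dimensional cubes $\mathbf e=e_1\times\dots\times e_r$, where $e_i$ is an edge of $\T_i$.

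Call a unit cube $P$ of $X$ \emph{forbidden for} $\mathbf e$ if $Q(P)$ is split, or if there is an $i$ such that $Q(P)\subseteq A_i$ and $\T_i(P)$ contains an endpoint of $e_i$. A vertex of $V$ lies in at most $2^d$ of the sets $Q(P)$. By Fact~\ref{fact:bag}, each of the $2r$ endpoints therefore accounts for at most $2^d\cdot2d\,\omega$ forbidden cubes. So the number of cubes forbidden for $\mathbf e$ is at most
\begin{equation}\label{eq:forbidden}
J_{2\ell}+2^{d+2}rd\,\omega.
\end{equation}

We claim that for every continuous $\gamma:Y\to X$, some image $\gamma(\mathbf e)$ meets a cube forbidden for $\mathbf e$. To see this, take a fixed point $y$ of $f\circ\gamma$, and choose $\mathbf e\ni y$ and a unit cube $P\ni\gamma(y)$. If $Q(P)$ is split, we are done. Otherwise $Q(P)\subseteq A_i$ for some $i$. Then $y_i=f_i(\gamma(y))$ lies in both $e_i$ and $\T_i(P)$, so this subtree contains an endpoint of $e_i$. This proves the claim.

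Now construct $\gamma$ at random. Send the vertices of $Y$ to independent uniform points of $X$, and interpolate multilinearly on each $\mathbf e\cong[0,1]^r$. The interpolations agree on common faces, so $\gamma$ is continuous. For fixed $y$, the point $\gamma(y)$ is a convex combination of independent uniform points with some coefficient at least $2^{-r}$. Its density is thus at most $2^{rd}M^{-d}$.

Each coordinate of $\gamma$ is $M$-Lipschitz in each of the $r$ variables on $\mathbf e$. So if $\gamma(\mathbf e)$ meets a unit cube $P$, then some point of the grid $\{0,\frac1M,\dots,1\}^r\subset\mathbf e$ is mapped within $\ell_\infty$-distance $r$ of $P$. Hence
\[
\Pr[\gamma(\mathbf e)\cap P\ne\emptyset]\le(M+1)^r(2r+1)^d\,2^{rd}M^{-d}.
\]
With \eqref{eq:forbidden}, this shows that $\gamma(\mathbf e)$ meets a cube forbidden for $\mathbf e$ with probability at most
\[
p=C_d\,M^{r-d}(J_{2\ell}+\omega),
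\]
where $C_d$ depends only on $d$. This event is determined by the images of the vertices of $\mathbf e$. The trees have degree at most $3$, so $\mathbf e$ shares vertices with at most $5^r$ cubes of $Y$, itself included. If $3\cdot5^rp\le1$, the local lemma yields a map $\gamma$ that contradicts the claim. Therefore $p>1/(3\cdot5^r)$, which is (ii).
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:bag}]
The node $t$ lies on the path from $t_i(x)$ to $t_i(x')$ for some corners $x,x'$ of $P$. Choose $u\in Q_x$ and $v\in Q_{x'}$ independently and uniformly. For a component $C$ of $\T_i-t$, let $p_C$ and $p'_C$ be the probabilities that the homes of $u$ and of $v$ lie in $C$. Since $C$ is connected and misses $t_i(x)$ or $t_i(x')$, we have $\min\{p_C,p'_C\}\le1/2$.

It follows that $\sum_Cp_Cp'_C\le1/2$. This is clear if every $p_C\le1/2$. If instead $p_C>1/2\ge p'_C$ for some $C$, the sum is at most $p_Cp'_C+(1-p_C)(1-p'_C)\le1/2$.

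Join $u$ to $v$ by the lattice path that corrects the coordinates $1,\dots,d$ in turn. This path stays in $Q(P)\subseteq A_i$. The nodes whose bags meet it form a subtree containing both homes. With probability at least $1/2$ the homes are not in a common component of $\T_i-t$, and then the path meets $\bag(t)$.

On the other hand, a given vertex $z$ can lie on the $j$th leg of the path only if $v_k=z_k$ for all $k<j$ and $u_k=z_k$ for all $k>j$. This has probability at most $\ell^{1-d}$. A union bound gives $1/2\le d\,\ell^{1-d}\,|\bag(t)\cap Q(P)|$.
\end{proof}

\section{Evasion and the systematic scan}\label{sec:scan}

A scan is a sequence of single-vertex updates, so the two lemmas of Section~\ref{sec:general} apply to it directly.

\begin{proof}[Proof of Theorem~\ref{thm:scan}]
Let $z_1,\dots,z_m$ be the vertices of $V$ with all coordinates even, so that $m=\lfloor N/2\rfloor^d\ge n/3^d$. Let $F_j$ be the edge joining $z_j$ to $z_j-(1,0,\dots,0)$. A walker on $F_j$ can avoid all updates by crossing the edge whenever its current vertex is about to be updated. This happens at most twice per sweep, whatever the ordering, and at most one more step returns the walker to $z_j$ at the end. So $t$ sweeps can be evaded within distance $2t+1$. If the scan has mixed after $t\ge1$ sweeps, then \eqref{eq:lower} gives $\log n=O(t)$.

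Each sweep is an $R$-round for the constant function $R=1$. Under SSM, Lemma~\ref{lem:upper} therefore recovers the known $O(\log n)$ upper bound.
\end{proof}

\begin{remark}
The proof of Lemma~\ref{lem:lower} uses the lattice only through its maximum degree. A graph of bounded degree with $n$ vertices, none of them isolated, has an induced matching of size $\Omega(n)$. Taking its edges as the $F_j$ shows that the lower bound of Theorem~\ref{thm:scan} holds for interacting monotone systems on all such graphs.
\end{remark}

\end{document}
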